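# Exact Search-Tree Scaling in Parallel Monte Carlo Tree Search, with and without a Value Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A search algorithm must divide its budget between looking further ahead and checking alternatives. For Monte Carlo Tree Search (MCTS) with the pUCT rule, Cheng, Tsai, Hong and Kandemir showed that $n$ simulations follow the optimal path to depth $\Theta(\sqrt n)$ for a constant exploration coefficient, and $\Theta(\sqrt n/\log n)$ for the MuZero schedule. They assume uniformly convergent value estimates and a uniform gap between the best action and the others. We sharpen this law and determine the role of both assumptions.

First, we find the exact leading constant and the limiting depth profile of the whole tree. For a constant coefficient, neither changes with $T=o(\sqrt n)$ threads. Second, we prove the convergence assumption for discounted mean backups with any bounded evaluator, so the exact law holds without it for up to a fixed power of $n$ threads. Third, we determine the depth when the uniform gap is removed. On random trees with discount $\gamma$, gap density of order $u^{\theta-1}$ near zero, and priors that do not always single out the best of nearly tied actions, it is almost surely

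$$\exp\Big(\big(\tfrac{\theta}{2}\log\tfrac1\gamma+o(1)\big)(\log_2\log n)^2\Big)$$

under both schedules. This is smaller than every power of $n$, even with an exact evaluator.

## 1 Introduction

Planning with a finite budget requires a choice between extending the most promising line and testing its competitors. MCTS [2] makes this choice at every node. In AlphaZero [3] and MuZero [4], it does so with the pUCT formula, which adds a prior-weighted exploration term to an estimated value. Each node on the optimal path therefore diverts some of its visits, and these losses determine how deep the path is searched. Tree parallelism [5] adds further losses, because threads act on incomplete statistics.

Cheng et al. [1] determined the order of the resulting depth. For an exploration schedule $c(m)=O(\sqrt m)$, they obtain $\Theta(\int_1^n dm/(c(m)\sqrt m))$. For constant $c$ and $T$ threads, they obtain $\Theta(\int_1^n dm/(\sqrt m+T))$ under a hypothesis on thread contention. Both results assume that the value gaps are bounded away from zero, and the proofs assume that the estimates converge uniformly over all states. The latter is a property of the algorithm, and it does not follow from convergence on each finite tree, since the depth under study grows with $n$.

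In this work, we strengthen their characterization in three ways.

1. **Exact scaling.** Theorem 1 and its corollaries replace the order of growth by an asymptotic equality. They also give the maximum depth and the distribution of nodes over depth, and recover the parallel law for batched search without a contention hypothesis.
2. **No convergence assumption.** Theorem 2 proves uniform convergence for discounted mean backups, allowing virtual loss and an arbitrarily biased bounded evaluator.
3. **No uniform gap.** Theorem 3 gives matching upper and lower bounds on the logarithm of the depth, including its constant, when gaps are random and can be arbitrarily small. The square-root law fails because rare sequences of near ties block the optimal path.

## 2 Background

### 2.1 pUCT Formula

We search an infinite rooted tree in which every state has between $2$ and $b$ actions, so no terminal depth caps the search. Action $a$ leads from $s$ to the child $sa$. It has prior probability $P(s,a)$ and value $Q(s,a)\in[0,1]$. Put $V(s)=\max_aQ(s,a)$, fix a maximizer $a^*(s)$, and write

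$$s^+=sa^*(s),\qquad \Delta(s,a)=V(s)-Q(s,a),\qquad \Delta(s)=\min_{a\ne a^*(s)}\Delta(s,a).$$

The *optimal path* starts at the root $s_0$ and continues by $s_{x+1}=s_x^+$.

**Definition 1 (pUCT).** Given visible counts $\bar N(s,a)$ with sum $\bar N(s)$, and estimates $\hat Q(s,a)\in[0,1]$, pUCT selects an action maximizing

$$U(s,a)=\hat Q(s,a)+P(s,a)\frac{F(\bar N(s))}{1+\bar N(s,a)},\qquad F(m)=c(m)\sqrt m. \tag{1}$$

Ties are broken arbitrarily.

Throughout, $F$ is nondecreasing and positive for $m>0$, with $F(m)\to\infty$ and $F(m)=o(m)$. We write $\Phi(n)=\int_1^n dm/F(m)$.

The schedule is *regular with index* $\rho\in(0,1)$ if $F(tm)/F(m)\to t^\rho$ for every $t>0$. In that case $F(m)=m^{\rho+o(1)}$, and Karamata's theorem [6] gives

$$\Phi(n)\sim\frac{n}{(1-\rho)F(n)}. \tag{2}$$

A constant coefficient and the MuZero schedule, for which $c(m)\sim\log m$, are both regular with $\rho=1/2$.

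### 2.2 Parallel MCTS

A simulation consists of two atomic events. Its *descent* starts at the root, applies (1) at each open state, and stops at the first state that is not open, called its leaf. Its *backup* later updates the statistics and opens the leaf. Initially no state is open. At most $T$ simulations are in flight, including the one descending, and the interleaving is otherwise arbitrary. Quantities at a selection are measured just before the descent that makes it.

Let $A(s)$ count the descents that have reached $s$, and put $N(s,a)=A(sa)$ and $N(s)=\sum_aN(s,a)$. Visible counts include either all earlier descents (*virtual visits*) or only those already backed up, with one convention used throughout. All simulations that stop at a given state are in flight together. Hence

$$0\le A(s)-N(s)\le T,\qquad 0\le N(s,a)-\bar N(s,a)\le N(s)-\bar N(s)\le T-1. \tag{3}$$

After $n$ simulations, $H_{\rm opt}$ is the largest $x$ with $A(s_x)>0$, and $H_{\max}$ is the largest depth of any reached state.

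**Definition 2 (Discounted mean backups).** Let $\gamma\in(0,1)$ and $Q(s,a)=r(s,a)+\gamma V(sa)$, with deterministic rewards $r(s,a)\in[0,1-\gamma]$. An *evaluator* assigns a number $v(s)\in[0,1]$ to each state. The return of a simulation is $G(w)=v(w)$ at its leaf $w$, and $G(s)=r(s,a)+\gamma G(sa)$ along its path.

The estimate $\hat Q(s,a)$ averages the returns $G(s)$ of the completed simulations through $(s,a)$. With virtual visits, the average also includes an arbitrary placeholder in $[0,1]$ for each such simulation in flight. An empty average is an arbitrary number in $[0,1]$.

The placeholder $0$ gives virtual loss [5]. Using the current mean gives the count-only corrections of [7, 8].

## 3 Related Work

The closest work is [1], and we know of no sharper depth estimate for pUCT. We use two of its techniques: bounding a count at the action's last selection, and comparing the loss along an edge with an integral up to a telescoping logarithm. Grill et al. [9] relate pUCT visit counts at one node to a regularized policy proportional to $P(s,a)/(\alpha-\hat Q(s,a))$, where $\alpha$ is a normalizer. Their formula suggests the local constant in Equation (4).

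Shah, Xie and Xu [10] prove convergence rates at a fixed depth for polynomial bonuses. Tran et al. [11] analyze graph search with a finite horizon, using the discount to improve value accuracy in stages. Our convergence proof uses the same contraction idea. It concerns pUCT without a depth limit, and it tracks which states make a stage expensive.

Deceptive chains were introduced by Coquelin and Munos [12]. Orseau and Munos [13] showed that a constructed chain delays pUCT for a time doubly exponential in its length. They examine the simulation that first gets through and show that its counts grow toward the root, first geometrically and then by repeated squaring. Our upper bound in Theorem 3 adapts their argument. The additional work is to build chains from discounted random subtrees at the optimal probability cost, and to prove that no substantially more likely obstruction exists. Specifying a random tree through its gaps follows the prefix value trees of Furtak and Buro [14].

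## 4 Characterization of the Exact Tree Structure

This section treats trees with a uniform gap. All proofs are in Appendix A.

### 4.1 Exploration Coefficient

**Assumption 1 (Uniform gap).** There are $\delta,p>0$ such that every state has $\Delta(s)\ge\delta$ and a suboptimal action with prior at least $p$.

**Assumption 2 (Uniform convergence).** For every $\eta\in(0,1]$ there is a threshold $M_\eta\ge1$ such that $|\hat Q(s,a)-Q(s,a)|\le\eta$ for all $a$ at every selection with $\bar N(s)\ge M_\eta$.

These are the hypotheses used in [1], except that we also allow the thresholds to vary with $n$ and $T$. Define the *diversion rate*

$$\kappa(s)=\sum_{a\ne a^*(s)}\frac{P(s,a)}{\Delta(s,a)}\in[p,1/\delta]. \tag{4}$$

**Theorem 1 (Exact depth).** *Suppose Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is a constant $C=C(\varepsilon,b,p,\delta,F)$ such that, with $M=M_{\varepsilon\delta/4}$, all $n,T\ge1$ satisfy*

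$$(1-\varepsilon)\int_1^n\frac{dm}{F(m)+C(T+M)}-C\log\Big(2+\frac{F(n)}T\Big)\le\sum_{x<H_{\rm opt}}\kappa(s_x)\le(1+\varepsilon)\Phi(n)+CM. \tag{5}$$

**Corollary 1.1.** *Under Assumptions 1 and 2,*

$$\sum_{x<H_{\rm opt}}\kappa(s_x)\sim\int_1^n\frac{dm}{c(m)\sqrt m} \tag{6}$$

*in each of the following cases:*

(1) *$T$ and the thresholds do not depend on $n$.*

(2) *The schedule is regular and, for every $\eta$, we have $T+M_\eta=o(F(n))$ and $M_\eta=o(\Phi(n))$.*

**Corollary 1.2 (Depth profile).** *In case (2), suppose also that $h^{-1}\sum_{x<h}\kappa(s_x)\to\bar\kappa$. Then*

$$H_{\max}\sim H_{\rm opt}\sim\frac{\sqrt n}{(1-\rho)\,\bar\kappa\,c(n)}.$$

*For each $u\in(0,1)$, the fraction of simulations whose leaf is deeper than $uH_{\rm opt}$ tends to $(1-u)^{1/(1-\rho)}$.*

**Example 1 (Constant and MuZero schedules).** With fixed thresholds, a constant coefficient gives $H_{\rm opt}\sim2\sqrt n/(c\bar\kappa)$ whenever $T=o(\sqrt n)$. The MuZero schedule gives $H_{\rm opt}\sim2\sqrt n/(\bar\kappa\log n)$ whenever $T=o(\sqrt n\log n)$. In both cases the rescaled leaf depth has limiting density $2(1-u)$. For $T=1$, each simulation adds one node, so this is the limit of the distribution of nodes over depth, which [1] studies empirically.

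### 4.2 Parallelism

A search is *batched* if it alternates between $T$ descents and their $T$ backups. The last batch may be smaller.

**Corollary 1.3.** *Suppose Assumptions 1 and 2 hold with thresholds independent of $n$. For a regular schedule and batched search with $T=o(n)$,*

$$H_{\rm opt}=\Theta\Big(\frac{n}{c(n)\sqrt n+T}\Big).$$

**Remark 1.** For constant $c$, this is the order in Theorem 4 of [1]. That theorem assumes that each sufficiently visited state on the optimal path has a window of $\Omega(T)$ overlapping selections, of which only boundedly many are optimal. Batched search needs no such hypothesis, because a batch can open at most one new level.

### 4.3 Value Estimates

**Assumption 3 (Discounted search).** The estimates are discounted mean backups, the schedule is regular with index $\rho$, and all priors are at least $p>0$.

This assumption places no requirement on the accuracy of the evaluator or on the behavior of a run.

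**Theorem 2 (Convergence of mean backups).** *Suppose Assumption 3 holds.*

(1) *Assumption 2 holds with $M_\eta=(2T)^{K_\eta}$, where $K_\eta$ depends only on $\eta,b,p,\gamma,F$.*

(2) *If Assumption 1 also holds, one can take $M_\eta=(2T/\eta)^K$ with $K=K(b,p,\delta,\gamma,F)$. Consequently, there is $\tau>0$ such that case (2) of Corollary 1.1 applies whenever $T\le n^\tau$.*

**Remark 2.** In this range, neither the evaluator nor virtual loss affects the leading constant or the limiting profile.

## 5 Characterization of Scaling without a Uniform Gap

By Theorem 2, the estimates converge uniformly whether or not the gaps are bounded below. One might therefore expect Corollary 1.2 to extend to random gaps whenever $\mathbb E\kappa(s)<\infty$. We show that a different law holds.

**Assumption 4 (Random gaps).** Every state has $b$ actions, labeled so that action $1$ is optimal. The pairs $(\Delta(s,\cdot),P(s,\cdot))$ are i.i.d. over states. The errors $v(s)-V(s)$ are i.i.d., independent of these pairs, and have $0$ in their support. The gaps $\Delta(s,2),\dots,\Delta(s,b)$ are i.i.d. and positive. There are $\theta>0$, $u_0\in(0,1]$ and $0<q<\gamma^{1/(1-\rho)}$ such that:

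(1) On $(0,u_0)$, the gap law has a density between two positive multiples of $u^{\theta-1}$.

(2) For almost every vector of suboptimal gaps in $(0,u_0)^{b-1}$, the conditional probability that $P(s,1)\le q$ is positive.

**Remark 3.** Exact evaluation is allowed. For $\rho=1/2$, condition (2) says that when all actions are nearly tied, the prior of the best one is sometimes bounded below $\gamma^2$ by a fixed margin. If $b\gamma^2>1$, this holds for uniform priors, and for a softmax of the true action values at any fixed positive temperature.

**Theorem 3 (Depth without a uniform gap).** *Suppose Assumptions 3 and 4 hold, and fix $T\ge1$. Almost surely,*

$$\lim_{n\to\infty}\frac{\log H_{\rm opt}}{(\log\log n)^2}=\frac{\theta\log(1/\gamma)}{2\log^2(1/\rho)}. \tag{7}$$

*The convergence is uniform over interleavings, placeholders and tie-breaking rules.*

**Remark 4.** The constant comes from the following balance. Consider $k$ consecutive states whose gaps shrink toward the root by a factor just below $\gamma$ per level. At each of them, exploration further down depresses the mean return of the optimal child enough to make a competitor look better. The configuration delays the search for roughly $\exp(\rho^{-k})$ simulations and has probability roughly $\gamma^{\theta k^2/2}$. The search is blocked at the first such configuration whose delay exceeds $n$. This happens for every $\theta$, although $\mathbb E\kappa(s)$ is finite for $\theta>1$.

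**Example 2 (A discontinuity at zero gap).** Take a binary tree with uniform priors, constant $c$, fixed $T$ and $\gamma>1/\sqrt2$. Let the suboptimal gaps be independent and uniform on $[\delta,1-\gamma]$. Set $r(s,a)=1-\gamma-\Delta(s,a)$ and use the exact evaluator $v\equiv1$. For $0<\delta<1-\gamma$, Theorem 2, Corollary 1.2 and the strong law of large numbers give, almost surely,

$$H_{\rm opt}\sim\frac{4(1-\gamma-\delta)}{c\log((1-\gamma)/\delta)}\sqrt n.$$

For $\delta=0$, Theorem 3 gives $\log H_{\rm opt}\sim\frac12\log(1/\gamma)(\log_2\log n)^2$.

## 6 Concluding Remarks

With a uniform gap, the average diversion rate and the exploration schedule determine the depth and profile of the pUCT tree to first order. For discounted mean backups, the required convergence can be proved. The gap assumption cannot be dropped: with random near ties, the optimal-path depth follows the much slower law (7).

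Several limitations remain. For more than $n^\tau$ threads, our exact law still relies on Assumption 2. We do not sharpen the logarithmic regime $c(m)=\Omega(\sqrt m)$ of [1], and we model MuZero's schedule but not its adaptive value normalization. Theorem 3 is asymptotic and makes no prediction at practical budgets. It concerns the truly optimal path, and the depth of the most-visited path in the same model remains open.

## A Proof

The three lemmas before Section A.1 hold under Assumption 3 and are needed only for Theorems 2 and 3. When the state is clear, we abbreviate $\bar n_a=\bar N(s,a)$, $P_a=P(s,a)$, and so on.

The *deficit* $R(s)$ is the sum of $V(s)-G(s)$ over all descents that have reached $s$. It includes those in flight, whose returns are already determined by their paths. The part contributed by action $a$ is

$$S(s,a)=\Delta(s,a)N(s,a)+\gamma R(sa).$$

At most $T$ descents stop at $s$, so

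$$\Big|R(s)-\sum_aS(s,a)\Big|\le T. \tag{8}$$

Omitting an in-flight term, or replacing its return by a placeholder, changes such a sum by at most one. Thus, at a selection,

$$|\bar n_a(V(s)-\hat Q_a)-S(s,a)|\le T-1,\qquad|\bar n_a(Q_a-\hat Q_a)-\gamma R(sa)|\le T-1. \tag{9}$$

Finally, any segment $w_0,\dots,w_d$ of a descent, with actions $a_i$, satisfies

$$V(w_0)-G(w_0)=\sum_{i<d}\gamma^i\Delta(w_i,a_i)+\gamma^d\big(V(w_d)-G(w_d)\big). \tag{10}$$

**Lemma 1 (Scores).** *At a selection at $s$, let $f=F(\bar N(s))$, $0\le\varepsilon\le1/\gamma$ and $B\ge0$.*

(1) *If $R(sa)\le\varepsilon A(sa)+B$, then $U_a\ge Q_a-\gamma\varepsilon+\dfrac{P_af-2B-4T}{1+\bar n_a}$.*

(2) *If $R(sa)\ge\varepsilon A(sa)$ and $\bar n_a\ge1$, then $U_a\le Q_a-\gamma\varepsilon+\dfrac{P_af+2T}{1+\bar n_a}$.*

*Proof.* By (3) and (9), the quantity $\bar n_a(Q_a-\hat Q_a)$ is at most $\gamma\varepsilon\bar n_a+B+2T$ in Part (1), and at least $\gamma\varepsilon\bar n_a-T$ in Part (2). For $\bar n_a\ge1$, divide by $\bar n_a$ and use $1/\bar n_a\le2/(1+\bar n_a)$. For $\bar n_a=0$, Part (1) follows from $\hat Q_a\ge0\ge Q_a-4T$. □

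**Lemma 2 (Overestimation).** *Let $\beta=\log b/\log(1/\gamma)$. For $0<\varepsilon\le1$, at all times,*

$$R(s)\ge-\varepsilon A(s)-bT\varepsilon^{-\beta}.$$

*Proof.* Let $D=\lceil\log(1/\varepsilon)/\log(1/\gamma)\rceil$. By (10), a descent stopping at least $D$ levels below $s$ contributes at least $-\varepsilon$. The other descents stop at one of at most $b^D\le b\varepsilon^{-\beta}$ states. At most $T$ stop at each state, and each contributes at least $-1$. □

**Lemma 3 (Forced exploration).** *There is $N_*=N_*(b,F)$ such that, whenever $N=N(s)\ge\max\{N_*,2bT\}$, every action satisfies $N(s,a)\ge\frac p2F\big(\frac N{2b}\big)-1$.*

*Proof.* Consider the last selection of a most-selected action. Its visible count was at least $N/b-T\ge N/(2b)$. Its score was therefore at most $1+2bF(N)/N$, which is at most $2$ for large $N$. No action had a higher score, so $pF(N/(2b))/(1+\bar n_a)\le2$ for every $a$. □

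### A.1 Exploration Coefficient and Parallelism

**Proof of Theorem 1.** Put $\eta=\varepsilon\delta/4$.

*(a) Upper bound.* We claim that, for a sufficiently large constant $u_*\ge1$, every selection of an action $a$ with $u=\bar N(s)\ge\max\{M,u_*\}$ satisfies

$$u-\bar n_a\ge\frac{\kappa(s)F(u)}{1+\varepsilon}. \tag{11}$$

If $F(u)/(1+\bar n_a)>\eta$, then $u-\bar n_a\ge u-F(u)/\eta\ge F(u)/\delta$ for large $u$, because $F(u)=o(u)$. This implies (11).

Otherwise $U_a\le Q_a+2\eta$, whereas $U_{a^*}\ge V(s)-\eta$. Since $3\eta<\delta$, we have $a=a^*$. Comparing its score with that of each $a'\ne a^*$ gives

$$1+\bar n_{a'}\ge\frac{P_{a'}F(u)}{\Delta_{a'}+3\eta}\ge\frac{P_{a'}F(u)}{(1+3\varepsilon/4)\Delta_{a'}}.$$

Summing yields $u-\bar n_a\ge\kappa(s)F(u)/(1+3\varepsilon/4)-b$. Since $\kappa(s)\ge p$ and $F(u)\to\infty$, this proves (11).

Now consider one descent, from any state $w_0$ on its path to its leaf $w_d$. Let $a_i$ be its actions and put $u_i=\bar N(w_i)$, so that $u_d=0$. We have $u_{i+1}\le\bar N(w_i,a_i)\le u_i$. The first inequality is strict for $i+1<d$, because the simulation that opened $w_{i+1}$ selected no action there. Hence at most $M+u_*+1$ indices $i<d$ are below the threshold in (11). For every other index, monotonicity gives

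$$\frac{\kappa(w_i)}{1+\varepsilon}\le\frac{u_i-u_{i+1}}{F(u_i)}\le\int_{u_{i+1}}^{u_i}\frac{dm}{F(\max\{m,1\})}.$$

Summing, with $A(w_0)$ measured at the end of the run, we obtain

$$\sum_{i<d}\kappa(w_i)\le(1+\varepsilon)\Phi(A(w_0))+CM. \tag{12}$$

The upper bound follows by taking $w_0=s_0$ and a descent that reaches $s_{H_{\rm opt}}$.

*(b) Lower bound.* At the last selection of an action $a\ne a^*$, either $\bar N(s)<M$ or

$$\frac{P_aF(\bar N(s))}{1+\bar n_a}\ge\Delta_a-2\eta\ge(1-\varepsilon)\Delta_a.$$

Thus $N(s,a)\le P_aF(A(s))/((1-\varepsilon)\Delta_a)+M+T$ at all times. Adding these counts and the descents that stop at $s$ gives

$$A(s)-A(s^+)\le\frac{\kappa(s)}{1-\varepsilon}F(A(s))+b(M+T). \tag{13}$$

Let $A_x$ be the final value of $A(s_x)$. Put $\kappa'_x=\kappa(s_x)/(1-\varepsilon)$ and $g(y)=F(y)+(b+1)(M+T)/p$. For $y\in[A_{x+1},A_x]$, apply (13) at a time when $A(s_x)=\lfloor y\rfloor$. Counts never decrease, so $y-A_{x+1}\le\kappa'_xg(y)$. Therefore

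$$\int_{A_{x+1}}^{A_x}\frac{dy}{g(y)}\le\int_0^{\kappa'_xg(A_x)}\min\Big\{\frac1{g(A_{x+1})},\frac{\kappa'_x}z\Big\}\,dz=\kappa'_x\Big(1+\log\frac{g(A_x)}{g(A_{x+1})}\Big).$$

Sum from level $x$ to level $H_{\rm opt}$, using $A_{H_{\rm opt}+1}=0$. After bounding $\kappa$ by $1/\delta$, the logarithms telescope, and $g(n)/g(0)\le1+F(n)/T$. We obtain

$$(1-\varepsilon)\int_0^{A_x}\frac{dy}{g(y)}\le\sum_{x\le i<H_{\rm opt}}\kappa(s_i)+\frac1\delta\Big(1+\log\Big(1+\frac{F(n)}T\Big)\Big). \tag{14}$$

Taking $x=0$ completes the proof. □

**Proof of Corollary 1.1.** Since $F(m)=o(m)$, we have $\log n=o(\Phi(n))$. Both additive terms in (5) are therefore $o(\Phi(n))$.

In case (1), the integrand is asymptotic to $1/F(m)$, so the integral is asymptotic to $\Phi(n)$. In case (2), the integrand is $(1+o(1))/F(m)$ uniformly on $[tn,n]$ for each fixed $t\in(0,1)$. Since $\Phi(tn)/\Phi(n)\to t^{1-\rho}$, letting $t\downarrow0$ gives the same conclusion. Finally, let $\varepsilon\downarrow0$. □

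**Proof of Corollary 1.2.** Equations (2) and (6) give the formula for $H_{\rm opt}$. By (13), a child leaving the optimal path receives $O(F(n))=o(n)$ descents. By (12) and $\kappa\ge p$, every descent therefore stops within $o(\Phi(n))=o(H_{\rm opt})$ levels of its last state on the optimal path, uniformly over descents. In particular, $H_{\max}\sim H_{\rm opt}$.

The previous proof shows that $\int_1^n(1/F-1/g)=o(\Phi(n))$, and this integrand is nonnegative. Thus (12) and (14), with $\varepsilon$ arbitrarily small, give

$$\sum_{x\le i<H_{\rm opt}}\kappa(s_i)=\Phi(A_x)+o(\Phi(n))$$

uniformly in $x\le H_{\rm opt}$. For $x=\lfloor uH_{\rm opt}\rfloor$, it follows that $\Phi(A_x)/\Phi(n)\to1-u$. Monotonicity of $\Phi$ and (2) imply $A_x/n\to(1-u)^{1/(1-\rho)}$. This limit is continuous in $u$, so the additional $o(H_{\rm opt})$ levels off the path do not change it. □

**Proof of Corollary 1.3.** Batch $i$ reaches depth at most $i-1$, so $H_{\rm opt}\le n/T$. Equations (2) and (5) also give $H_{\rm opt}=O(n/F(n))$. Conversely, the integral in (5) is $\Omega(n/(F(n)+T))$. The logarithmic term is negligible in comparison, since it is $O(1)$ when $T\ge F(n)$ and $O(\log n)$ otherwise. □

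### A.2 Value Estimates

Work under Assumption 3, and fix $\lambda\in(\gamma,1)$ and $\sigma>1/\rho$. In Lemmas 4 and 5, constants depend only on $\lambda,\sigma,b,p,\gamma,F$. Regularity provides $c_0,C_0>0$ and $\rho'<1$ such that $c_0m^{1/\sigma}\le F(m)\le C_0m^{\rho'}$ for $m\ge1$.

Let $B(s,\varepsilon)$ be the maximum of $R(s)-\varepsilon A(s)$ over all times of the run. It is nonnegative, and it vanishes for $\varepsilon\ge1$.

**Lemma 4 (One level).** *There is a constant $K$ with the following property. For $0<\varepsilon<1$, put*

$$\mu=\max\{\varepsilon,\Delta(s)/2\},\qquad Y=K^\sigma\big(B(s^+,\mu/\lambda)+T\big)^\sigma.$$

*Then*

$$B(s,\varepsilon)\le B(s^+,\varepsilon/\lambda)+3bY+KT\varepsilon^{-K}. \tag{15}$$

*If $\mu=\Delta(s)/2$, then at all times every $a\ne a^*$ also satisfies*

$$N(s,a)\le\frac4{\Delta(s)}\Big(F(N(s))+Y+bT\big(4/\Delta(s)\big)^\beta\Big). \tag{16}$$

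*Proof.* For large $K$, any selection with $N(s)\ge Y-T$ has $\bar N(s)\ge Y/2$, and hence $pF(\bar N(s))\ge2B(s^+,\mu/\lambda)+4T$. By Lemma 1(1), the optimal action then has score at least $V(s)-\gamma\mu/\lambda$. The selected action $a$ must therefore satisfy

$$\bar n_a(V(s)-\hat Q_a)\le(\gamma\mu/\lambda)\bar n_a+F(\bar N(s)).$$

Apply this at the last selection of $a$, use (9), and add at most one for that descent. With $N=N(s)$, we get

$$S(s,a)\le(\gamma\mu/\lambda)N(s,a)+F(N)+Y. \tag{17}$$

If $a$ was never selected, or was last selected with $N(s)<Y-T$, then $S(s,a)\le N(s,a)\le Y$. So (17) holds for all actions at all times.

Suppose $\mu=\Delta(s)/2$, and put $Z=bT(4/\Delta(s))^\beta\le bT(2/\varepsilon)^\beta$. For $a\ne a^*$, Lemma 2 gives $S(s,a)\ge\frac34\Delta(s)N(s,a)-Z$. Together with (17), this proves (16). Substituting (16) into (17) yields $S(s,a)\le3(F(N)+Y+Z)$. For the optimal action, we use

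$$S(s,a^*)=\gamma R(s^+)\le(\gamma\varepsilon/\lambda)N+B(s^+,\varepsilon/\lambda).$$

By (8), it follows that

$$R(s)\le(\gamma\varepsilon/\lambda)N+B(s^+,\varepsilon/\lambda)+3b\big(F(N)+Y+bT(2/\varepsilon)^\beta\big)+T.$$

If $\mu=\varepsilon$, the same inequality follows by summing (17) over all actions. Finally, $3bC_0N^{\rho'}-(1-\gamma/\lambda)\varepsilon N$ is at most $O(\varepsilon^{-\rho'/(1-\rho')})$, uniformly in $N\ge0$. Since $N\le A(s)$, this proves (15). □

The only nonlinear term in (15) is $Y$. The next definition bounds how many times that term can be nested. Let $s^{(0)}=s$ and $s^{(i+1)}=(s^{(i)})^+$. Define the *rank* by $k(s,\varepsilon)=0$ for $\varepsilon\ge1$, and otherwise by

$$k(s,\varepsilon)=\max_{j\ge0:\ \lambda^j>\varepsilon}\#\big\{0\le i\le j:\Delta(s^{(i)})<2\lambda^{j-i}\big\}.$$

For $\varepsilon<1$, the rank involves only the first $J(\varepsilon)=\lceil\log(1/\varepsilon)/\log(1/\lambda)\rceil$ states $s^{(i)}$, and $1\le k(s,\varepsilon)\le J(\varepsilon)$. If all these states have gap at least $\delta$, then

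$$k(s,\varepsilon)\le1+\frac{\log(2/\delta)}{\log(1/\lambda)}. \tag{18}$$

**Lemma 5 (Rank bound).** *There is a constant $K$ such that $B(s,\varepsilon)\le(2T/\varepsilon)^{K\sigma^{k(s,\varepsilon)}}$ for every state and every $0<\varepsilon<1$.*

*Proof.* With $\mu$ as in Lemma 4, we have

$$k(s^+,\varepsilon/\lambda)\le k(s,\varepsilon),\qquad k(s^+,\mu/\lambda)\le k(s,\varepsilon)-1. \tag{19}$$

Each inequality is immediate if its left side is zero. Otherwise, take a maximizing index $j$ for the left side. Then $j+1$ is admissible for $k(s,\varepsilon)$ and counts all the same states. In the second inequality, $\lambda^{j+1}>\mu\ge\Delta(s)/2$, so it also counts $s$.

Fix $\varepsilon$. Let $B_k$ be the supremum of $B(w,\varepsilon')$ over all states $w$ and all $\varepsilon'\ge\varepsilon$ with $k(w,\varepsilon')\le k$. Then $B_0=0$. Apply (15) repeatedly to its own first term, which vanishes after at most $J(\varepsilon)$ steps. By (19),

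$$B_k\le J(\varepsilon)\big(3bK^\sigma(B_{k-1}+T)^\sigma+KT\varepsilon^{-K}\big).$$

Hence $1+B_k\le(2T/\varepsilon)^{K'}(1+B_{k-1})^\sigma$ for a constant $K'$. Iteration gives $\log(1+B_k)\le K'\sigma^k\log(2T/\varepsilon)/(\sigma-1)$. □

**Proof of Theorem 2.** Lemmas 2 and 5 give $|R(w)|\le(\eta/2)A(w)+W$ for all states and times, with $W=(2T/\eta)^{K_1}$. In general, the bound $k(w,\eta/2)\le J(\eta/2)$ supplies an exponent $K_1$ depending on $\eta$. Under Assumption 1, (18) supplies one independent of $\eta$.

By (3) and (9),

$$\bar n_a|\hat Q_a-Q_a|\le(\eta/2)\bar n_a+W+2T.$$

The error is thus at most $\eta$ once $\bar n_a\ge2(W+2T)/\eta$. By Lemma 3, (3) and $F(m)\ge c_0m^{1/\sigma}$, this holds for every action once $\bar N(s)\ge(K_2(W+T)/\eta)^\sigma$, for a constant $K_2$. This proves both threshold bounds. For the last claim, take $K\ge1$ and any positive $\tau<\min\{\rho,1-\rho\}/K$. □

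### A.3 Random Gaps

Constants in this section may depend on the fixed $T$ and on the laws in Assumption 4. All random events concern only the tree, its priors and its evaluator. The resulting bounds therefore hold simultaneously for all runs.

**Proof of Theorem 3, lower bound.** Fix $\lambda\in(\gamma,1)$, $\sigma>1/\rho$ and $\zeta\in(0,1/3)$. Put

$$\ell(y)=\#\{0\le z\le y:\Delta(s_z)<2\lambda^{y-z}\}.$$

The gaps along the optimal path are independent, and $\Pr(\Delta(s)<u)=O(u^\theta)$ uniformly in $u>0$. A union bound gives

$$\Pr(\ell(y)\ge k)\le\sum_{0\le j_1<\dots<j_k}\ \prod_{i=1}^kC\lambda^{\theta j_i}\le\Big(\frac C{1-\lambda^\theta}\Big)^k\lambda^{\theta k(k-1)/2},$$

where the last step uses $j_i\ge i-1$. For

$$k_y=\Big\lceil(1+\zeta)\sqrt{\frac{2\log y}{\theta\log(1/\lambda)}}\Big\rceil,$$

the bound is $y^{-(1+\zeta)^2+o(1)}$, which is summable. The probabilities $\Pr(\Delta(s_y)<y^{-2/\theta})$ are also summable. By the Borel–Cantelli lemma and positivity of the gaps, almost surely every sufficiently large $h$ satisfies

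$$\max_{y\le2h}\ell(y)\le k_{2h},\qquad\min_{y\le2h}\Delta(s_y)\ge(2h)^{-2/\theta}. \tag{20}$$

Choose

$$h=\Big\lfloor\exp\Big((1-3\zeta)\frac{\theta\log(1/\lambda)}{2\log^2\sigma}(\log\log n)^2\Big)\Big\rfloor=n^{o(1)}.$$

For $x<h$, the rank of $(s_{x+1},\Delta(s_x)/(2\lambda))$ involves only $O(\log h)$ further levels. By (20), it is at most $k_{2h}$. Moreover, $\sigma^{k_{2h}}=(\log n)^{\alpha+o(1)}$ with $\alpha=(1+\zeta)\sqrt{1-3\zeta}<1$. Lemma 5 therefore gives, uniformly in $x<h$,

$$B\big(s_{x+1},\Delta(s_x)/(2\lambda)\big)\le\exp\big(O(\sigma^{k_{2h}}\log h)\big)=n^{o(1)}.$$

Apply (16) with $\varepsilon=\Delta(s_x)/2$. Together with (3) and (20), it yields $A(s_x)-A(s_{x+1})\le n^{\rho+o(1)}$ for all $x<h$. Thus $A(s_h)\ge n-hn^{\rho+o(1)}>0$ for large $n$, and $H_{\rm opt}\ge h$.

Letting $\lambda\downarrow\gamma$, $\sigma\downarrow1/\rho$ and $\zeta\downarrow0$ along a countable sequence proves the lower bound in (7). □

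**Proof of Theorem 3, upper bound.** We define a configuration called a trap, prove that it blocks the search, and estimate where the first one occurs.

*(a) Scales.* Fix $\nu\in(q^{1-\rho},\gamma)$ and $q'\in(q,\nu^{1/(1-\rho)})$. Then $q'<\nu$, and $\omega=\log\nu/\log q'$ is less than $1-\rho$. Fix $\chi\in(1/(1-\omega),1/\rho)$ and $\zeta>0$, and put $\xi=(\gamma-\nu)/5$. For an integer $m_0>T$, define

$$\varepsilon_j=\frac{6T}{\xi m_0}\nu^j,\qquad m_{j+1}=\max\Big\{\frac{m_j}{q'},\Big(\frac{\xi\varepsilon_jm_j}2\Big)^\chi\Big\}. \tag{21}$$

Choose $m_0$ large enough for the following conditions to hold. Lemma 3 provides the second, and $q<q'$ provides the third.

- (C1) $\varepsilon_0<u_0/2$, and $F(m)\le m^{1/\chi}$ for all $m\ge m_0$.
- (C2) $A(s)=m_0$ implies $(u_0/2)N(s,2)\ge6T/\xi+T+1$.
- (C3) For all $A\ge m_0$ and $f\ge F(m_0-T)$, we have $pf\ge4T$ and $(A-T)\dfrac{f-4bT}{qf+2T}-b\ge\dfrac A{q'}$.

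Since $m_j\ge m_0(q')^{-j}$, we have $\xi\varepsilon_jm_j\ge6T$ and $\nu^j\ge m_j^{-\omega}$. The second inequality gives

$$\log m_{j+1}\ge\chi(1-\omega)\log m_j-O(1).$$

Here $\chi(1-\omega)>1$ and $m_j\to\infty$, so $\log m_j$ grows at least exponentially. In particular, $\log(1/\varepsilon_j)=o(\log m_j)$. The second term in (21) is therefore eventually the maximum, and $\log m_{j+1}\sim\chi\log m_j$. It follows that

$$\log\log m_j\sim j\log\chi. \tag{22}$$

*(b) Competing subtrees.* Fix any $\lambda$ and $\sigma$ as in Section A.2. Choose $\delta\in(0,1)$ so small that $\Pr(\Delta(s)\ge\delta)^{\log\nu/\log\lambda}\ge e^{-\zeta}$. Call a state $w$ *$j$-reliable* if $\Delta(w^{(i)})\ge\delta$ for all $i<J(\xi\varepsilon_j)$. This event has probability at least $e^{-\zeta j-O(1)}$. By (18) and Lemma 5, it implies

$$B(w,\xi\varepsilon_j)\le D_j$$

for a deterministic sequence $D_j=e^{O(j)}$.

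By (22), we can fix $j_0$ such that, for all $j\ge j_0$, the second term in (21) is the maximum and

$$pF(m_j-T)\ge2D_j+4T,\qquad\xi\varepsilon_jm_j\ge b^2T(\xi\varepsilon_j)^{-\beta}+2T. \tag{23}$$

Put $\eta=\min\{\xi\varepsilon_{j_0},1/m_0\}$, and fix $d$ with $\gamma^d\le\eta/2$. Call $w$ *flat* if, in the first $d$ levels of its subtree, all gaps are at most $(1-\gamma)\eta/2$ and all evaluation errors have absolute value at most $\eta/2$. This event has positive probability. By (10), a flat state satisfies $|R(w)|\le\eta A(w)$ at all times.

*(c) Traps.* Let $I_j=[(\nu+2\xi)\varepsilon_j,(\nu+3\xi)\varepsilon_j]$, which lies in $(0,u_0/2)$. For $k>j_0$, a *$k$-trap* is a segment $w_k,\dots,w_0$ of the optimal path, with $w_j=w_{j+1}^+$, that has the following properties.

- At the bottom, $\Delta(w_0,2)\ge u_0/2$ and every child of $w_0$ is flat.
- For $0\le j<j_0$, all suboptimal gaps at $w_{j+1}$ lie in $I_j$, all its suboptimal children are flat, and $P(w_{j+1},1)\le q$.
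- For $j_0\le j<k$, action $2$ at $w_{j+1}$ has its gap in $I_j$ and leads to a $j$-reliable child. Any other suboptimal gaps are at least $u_0/2$.

We claim that at most $m_0$ of the first $\lfloor m_k\rfloor$ descents reach $w_0$.

Suppose that an $(m_0+1)$-st descent reaches $w_0$, and measure all quantities just before it. This descent selects action $1$ at each of $w_k,\dots,w_1$. Writing $A_j=A(w_j)$, we prove by induction that

$$A_j\ge m_j,\qquad R(w_j)\ge\varepsilon_jA_j\qquad(0\le j\le k). \tag{24}$$

The case $j=k$ shows that at least $m_k$ descents precede this one, which is the claim.

For $j=0$, we have $A_0=m_0$. Equation (8), flatness and (C2) give

$$R(w_0)\ge(u_0/2)N(w_0,2)-\eta m_0-T\ge6T/\xi=\varepsilon_0m_0.$$

Assume (24) for some $j<k$, and write $s=w_{j+1}$ and $\varepsilon=\varepsilon_j$.

*The deficit.* The optimal action contributes $S(s,1)\ge\gamma\varepsilon A_j\ge(\nu+\xi)\varepsilon A_j$. Every other action has gap at least $(\nu+2\xi)\varepsilon$, and

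$$\sum_{a\ne1}\gamma R(sa)\ge-\xi\varepsilon\sum_{a\ne1}N(s,a)-Z.$$

Here $Z=0$ for $j<j_0$ by flatness, and $Z=b^2T(\xi\varepsilon)^{-\beta}$ for $j\ge j_0$ by Lemma 2. Using (8) and $N(s)\ge\max\{m_j,A_{j+1}-T\}$, we get

$$R(s)\ge(\nu+\xi)\varepsilon N(s)-Z-T\ge\nu\varepsilon A_{j+1}+\xi\varepsilon m_j-Z-2T\ge\varepsilon_{j+1}A_{j+1}.$$

The last step uses $\xi\varepsilon m_j\ge6T$ for $j<j_0$, and (23) otherwise.

*The count.* Let $f=F(\bar N(s))$. By (3), $\bar n_1\ge A_j-T\ge1$ and $f\ge F(m_j-T)$. Lemma 1(2) gives

$$U_1\le V(s)-\gamma\varepsilon+\frac{P_1f+2T}{1+\bar n_1}.$$

If $j<j_0$, let $a$ be any suboptimal action and put $D=0$. Otherwise, let $a=2$ and $D=D_j$. In both cases $R(sa)\le\xi\varepsilon A(sa)+D$, so Lemma 1(1) gives

$$U_a\ge V(s)-(\nu+4\xi)\varepsilon+\frac{P_af-2D-4T}{1+\bar n_a}.$$

Action $1$ is selected, and $\nu+4\xi=\gamma-\xi$. Hence

$$\xi\varepsilon+\frac{P_af-2D-4T}{1+\bar n_a}\le\frac{P_1f+2T}{1+\bar n_1}. \tag{25}$$

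The fraction on the left is nonnegative by (C3) or (23). Dropping it yields

$$f\ge\xi\varepsilon(A_j-T)-2T\ge\xi\varepsilon m_j-3T\ge\xi\varepsilon m_j/2.$$

By (C1), $f\le A_{j+1}^{1/\chi}$, so $A_{j+1}\ge(\xi\varepsilon m_j/2)^\chi$. This proves $A_{j+1}\ge m_{j+1}$ when $j\ge j_0$.

When $j<j_0$, dropping $\xi\varepsilon$ from (25) also gives

$$1+\bar n_a\ge(1+\bar n_1)\frac{P_af-4T}{P_1f+2T}$$

for every suboptimal $a$. The same inequality is trivial for $a=1$. Summing over all actions and using $P_1\le q$ and (C3), we obtain

$$A_{j+1}\ge(A_j-T)\frac{f-4bT}{qf+2T}-b\ge\frac{m_j}{q'}.$$

Thus $A_{j+1}$ is at least both terms in (21), which completes the induction.

*(d) The first trap.* Let $\pi_k$ be the probability that a specified segment is a $k$-trap. The conditions attached to distinct $w_j$ involve disjoint sets of states, so they are independent. By Assumption 4, those attached to $w_0,\dots,w_{j_0}$ have a positive probability that does not depend on $k$. For $j\ge j_0$, those attached to $w_{j+1}$ have probability at least a constant times $\varepsilon_j^\theta e^{-\zeta j}$. With $\Lambda=\theta\log(1/\nu)+\zeta$, we conclude that

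$$\pi_k\ge\exp\big(-\Lambda k^2/2-O(k)\big).$$

Segments whose top states have depths $0,\ k+d+1,\ 2(k+d+1),\dots$ are traps independently. The probability that none of the first $\lceil k/\pi_k\rceil$ is a trap is at most $e^{-k}$. By the Borel–Cantelli lemma, almost surely, for every large $k$ there is a $k$-trap whose bottom has depth at most $\exp(\Lambda k^2/2+O(k))$.

Given $n$, take the least $k$ with $m_k\ge n$. By (22), $k\sim\log\log n/\log\chi$. At most $m_0$ descents reach the bottom of this trap. Each opens at most one state, so the search extends at most $m_0$ levels below it. Therefore

$$\limsup_{n\to\infty}\frac{\log H_{\rm opt}}{(\log\log n)^2}\le\frac{\theta\log(1/\nu)+\zeta}{2\log^2\chi}.$$

Letting $\chi\uparrow1/\rho$, $\zeta\downarrow0$ and $\nu\uparrow\gamma$ along countable sequences proves the upper bound in (7). □
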